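\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\loss}{loss}

\title{Convexity Forces Crowding: a Short Proof of Non-Convexity for Sensor Network Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Lei, Zhang and Ye that the loss function of a random Sensor Network Localization (SNL) problem is non-convex with high probability.
By the pigeonhole principle, the loss function can be convex only if a fixed fraction of the $n$ sensors lie in one ball of vanishing radius.
One union bound shows that this is rarer than any exponential in $n$.
The theorem follows for all positive degrees, together with its explicit bound.
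The same argument lowers the failure probability from $e^{-\Omega(n)}$ to $e^{-\Omega(n\log n)}$, an order which cannot be improved in general.
\end{abstract}

\section{Introduction}

In sensor network localization (SNL), a few devices, the anchors, know where they are.
The remaining devices, the sensors, must be located from the distances measured between nearby pairs.
A common method is to penalize the error in each measured distance and to minimize the total penalty, which is called the loss function.

Lei, Zhang and Ye \cite[Theorem 3.2]{lzy} proved that this function is rarely convex.
They fix the anchors and the measuring radius $r$, and draw $n$ sensors uniformly from a bounded, connected, open region $U$.
For any $p_0<1$ and all large $n$, the probability of non-convexity then exceeds $p_0$, and it is at least
\begin{equation}\label{old_bound}
1-nv\binom{n-1}{v-1}(1-p_r)^{n-v},\qquad v=\lfloor\sqrt n\rfloor,
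\end{equation}
where the constant $p_r\in(0,1)$ depends only on $U$ and $r$.
In this paper, we obtain their theorem from one observation: convexity forces a fixed fraction of the sensors to nearly coincide.

\medskip
\noindent\textbf{Related works}

The closest work is \cite{lzy}, which contains the only earlier proof of the theorem that we know.
That proof tests convexity at the true configuration $s$, at $-s$ and at $0$.
It then shows that every sensor has at least $\lfloor\sqrt n\rfloor$ others in an annulus around it.
This step uses a lower bound on the volume of the annulus that is uniform up to the boundary of $U$, a term-by-term expansion of a binomial tail, a monotonicity lemma proved by differentiation, and an asymptotic estimate of \eqref{old_bound}.
The three test points and the estimate of the anchor terms at $-s$ are ideas of \cite{lzy} which we keep, and we verify them below.
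We replace the rest.
Our tools, covering a region by cells that induce cliques and taking a union bound over clusters, are standard for random geometric graphs; see, e.g., \cite{penrose}.

Another line of work studies local minimizers of the quartic loss function on a complete graph without anchors.
Non-global local minimizers can exist \cite{song,cmrb}, but they disappear when the dimension is raised \cite{cmrb,cris}, and Yan and Zhao \cite{yz} showed that one extra dimension is enough.
These results concern a different question and are not used here.

\medskip
\noindent\textbf{Our contributions}
\begin{itemize}
\item We prove the theorem, including \eqref{old_bound}, by one pigeonhole argument and one union bound.
No annulus, lower volume bound, binomial distribution or derivative is needed.
The only probability that we estimate directly is that of a sensor falling in a given small ball.

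\item The same proof gives more.
The probability of convexity is $e^{-\Omega(n\log n)}$, so \eqref{old_bound} holds with any constant in $(0,1)$ in place of $p_r$.
Moreover, $U$ may be disconnected, and the number of anchors may grow as $o(n)$.
\end{itemize}

\noindent\textbf{Outline of the paper}

Section \ref{prelim} fixes the model.
The whole proof is in Subsection \ref{main}.
Subsection \ref{further} records its by-products and an example showing that the order $n\log n$ is attained.
Section \ref{conclu} concludes.

\section{Preliminaries}\label{prelim}

We follow the model and the terminology of \cite{lzy}, and write $\Vert\cdot\Vert$ for the Euclidean norm.

A \textit{unit-disk SNL case} $(U,r,n,a)$ consists of a nonempty bounded open set $U\subset\mathbb R^d$, a radius $r>0$, anchors $a_1,\dots,a_m\in U$, and sensors $s_1,\dots,s_n$ drawn independently and uniformly from $U$.
Put $d_{ij}=\Vert s_i-s_j\Vert$ and $\tilde d_{ij}=\Vert a_i-s_j\Vert$.
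The \textit{edges} are
$$
N_x=\{\{i,j\}: i\neq j,\ d_{ij}\leq r\},\qquad N_a=\{(i,j):\tilde d_{ij}\leq r\}.
$$

The \textit{loss function} with degrees $b,c>0$ is defined for $x=(x_1,\dots,x_n)\in\mathbb R^{dn}$ by
\begin{equation}\label{loss}
\loss(x)=\sum_{\{i,j\}\in N_x}\bigl|\Vert x_i-x_j\Vert^b-d_{ij}^b\bigr|^c
+\sum_{(i,j)\in N_a}\bigl|\Vert a_i-x_j\Vert^b-\tilde d_{ij}^b\bigr|^c .
\end{equation}
It is nonnegative and vanishes at $s=(s_1,\dots,s_n)$.

We use three finite constants that depend only on $U$ and $r$.
Let $R=\sup_{y\in U}\Vert y\Vert$.
Fix a cover of $U$ by $K$ sets of diameter at most $r$, called \textit{cells}.
Let $A$ be the volume of the unit ball divided by the volume of $U$, so that a sensor falls in a given ball of radius $\delta$ with probability at most $A\delta^d$.

\section{Non-Convexity of the Loss Function}

\subsection{Non-Convexity with High Probability}\label{main}

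The proof has two steps.
We first show that the loss function is non-convex unless some sensor is crowded, and then that crowding is very unlikely.
For $n\geq 2K$, set
$$
\ell=\Bigl\lfloor\frac{n}{2K}\Bigr\rfloor,\qquad
\delta=2R\Bigl(\frac{mn}{\ell^2}\Bigr)^{1/(bc)},
$$
and call a sensor \textit{crowded} if at least $\ell$ other sensors are at distance at most $\delta$ from it.

\begin{lem}\label{key}
If no sensor is crowded, then the loss function \eqref{loss} is not convex.
\end{lem}

\begin{proof}
By the pigeonhole principle, we can choose $2\ell$ sensors in one cell.
Each of them is joined by edges to the other $2\ell-1$, and at least $\ell$ of these edges are longer than $\delta$, since it is not crowded.
So at least $2\ell\cdot\ell/2=\ell^2$ edges are longer than $\delta$, and
$$
\loss(0)\geq\sum_{\{i,j\}\in N_x}d_{ij}^{bc}>\ell^2\delta^{bc}=mn(2R)^{bc}\geq\loss(\pm s).
$$
For the last inequality, note that at $x=\pm s$ the first sum in \eqref{loss} vanishes, and the second has at most $mn$ terms, each of the form $|\alpha^b-\beta^b|^c$ with $\alpha,\beta\in[0,2R]$.
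Thus the loss is larger at the midpoint of the segment $[-s,s]$ than at both ends.
\end{proof}

\begin{thm}\label{main_theorem}
Fix $U$, $r$, the anchors and the degrees $b,c>0$.
For every $p\in(0,1)$ and $p_0<1$, there is an $N$ such that for all $n>N$, with $v=\lfloor\sqrt n\rfloor$,
\begin{align*}
P(\loss\text{ is not convex})&>1-(1-p)^n\\
&\geq\max\Bigl\{p_0,\ 1-nv\tbinom{n-1}{v-1}(1-p)^{n-v}\Bigr\}.
\end{align*}
\end{thm}

\begin{proof}
There are at most $n2^n$ ways to choose one sensor and a set of $\ell$ others.
Given the position of the first, these $\ell$ all fall within distance $\delta$ of it with probability at most $(A\delta^d)^\ell$, by independence.
Hence, by Lemma \ref{key},
\begin{equation}\label{new_bound}
P(\loss\text{ is convex})\leq n2^n(A\delta^d)^\ell .
\end{equation}
As $n\to\infty$, we have $\ell/n\to1/(2K)$ and $\delta\to0$, so the $n$th root of the right-hand side tends to $0$.
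It is therefore eventually less than $1-p$, which is the first inequality.
The second holds because $(1-p)^n\to0$ and $nv\binom{n-1}{v-1}(1-p)^{-v}\geq1$.
\end{proof}

Taking $p=p_r$ gives \cite[Theorem 3.2]{lzy} in full.
As in that paper, the bound \eqref{old_bound} is obtained for $n>N$, and $N$ is not optimized.

\begin{rem}
In \cite{lzy}, $p_r$ is a positive lower bound, uniform in $y\in U$, for $P(\varepsilon r\leq\Vert s_1-y\Vert\leq r)$, with a suitable $\varepsilon\in(0,1)$.
Every such constant is less than $1$, because the annulus misses a neighbourhood of $y$ in $U$.
So Theorem \ref{main_theorem} covers every choice of $\varepsilon$ and $p_r$ allowed there.

Our proof does not need such a choice to exist, but for completeness we check that it does.
The function $y\mapsto P(\Vert s_1-y\Vert\leq r)$ is continuous and positive on the compact closure of $U$.
Let $p_r$ be half of its minimum, and take $\varepsilon$ so small that $A(\varepsilon r)^d\leq p_r$.
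\end{rem}

\subsection{Further Consequences and Sharpness}\label{further}

Nothing in this subsection is needed for Theorem \ref{main_theorem}.
We first read off three consequences of \eqref{new_bound}.

\begin{cor}\label{consequences}
Fix $U$, $r$, $b$ and $c$.
\begin{enumerate}
\item For fixed anchors, $P(\loss\text{ is convex})\leq\exp\bigl(-\frac{d}{2Kbc}\,n\log n+O(n)\bigr)$.
\item Theorem \ref{main_theorem} remains true if the anchors vary with $n$ and $m=o(n)$.
\item Both statements remain true if the variables $x_i$ range over $\mathbb R^{d'}$ for any $d'\geq d$, with the anchors padded by zeros.
\end{enumerate}
\end{cor}

\begin{proof}
For the first statement, insert $\delta=O(n^{-1/(bc)})$ and $\ell=n/(2K)+O(1)$ in \eqref{new_bound}.
For the second, $m=o(n)$ still gives $\delta\to0$.
For the third, the new function restricts to \eqref{loss} on a linear subspace, so it is convex only if \eqref{loss} is.
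\end{proof}

The choice $d'=n+d$ recovers the result on direct dimension augmentation in \cite[Theorem 3.5]{lzy}.

Next, we give an example in which crowding does produce a convex loss function.
Let $b=c=2$, let $U$ be the open ball of radius $2$ about the origin, and let $r=4$, so that all edges are present.
Take as anchors the $2d$ signed standard basis vectors $\pm e_1,\dots,\pm e_d$.
Summing over the anchors gives
\begin{align*}
\loss(x)={}&\sum_{i<j}\bigl(\Vert x_i-x_j\Vert^2-d_{ij}^2\bigr)^2\\
&+\sum_j\Bigl(2d\bigl(\Vert x_j\Vert^2-\Vert s_j\Vert^2\bigr)^2+8\Vert x_j-s_j\Vert^2\Bigr).
\end{align*}
This is the sum of the convex function $\sum_{i<j}\Vert x_i-x_j\Vert^4+2d\sum_j\Vert x_j\Vert^4$, an affine function, and the quadratic form
$$
Q(x)=\sum_j\bigl(8-4d\Vert s_j\Vert^2\bigr)\Vert x_j\Vert^2-2\sum_{i<j}d_{ij}^2\Vert x_i-x_j\Vert^2 .
$$
Suppose that every sensor has norm at most $\rho=(n+d)^{-1/2}$.
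Since $d_{ij}\leq2\rho$ and $\sum_{i<j}\Vert x_i-x_j\Vert^2\leq n\Vert x\Vert^2$, we get
$$
Q(x)\geq(8-4d\rho^2-8n\rho^2)\Vert x\Vert^2\geq0,
$$
and the loss function is convex.
Therefore,
$$
P(\loss\text{ is convex})\geq(\rho/2)^{dn}=\exp\Bigl(-\frac d2\,n\log n-O(n)\Bigr).
$$
So the order $n\log n$ in Corollary \ref{consequences} cannot be improved in general.

\section{Conclusions and Future Work}\label{conclu}

A bounded region always holds a clique with a fixed fraction of the sensors.
Unless much of this clique is concentrated near one point, its quadratically many edges outweigh the linearly many anchor edges, and the loss function is not convex.
This proves the theorem of \cite{lzy} with a stronger probability bound.

Two questions are left open here.
\begin{itemize}
\item The constant in the exponent.

In the example, our upper and lower bounds have different constants in front of $n\log n$.
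We do not know the true one.

\item Local minimizers.

Non-convexity alone does not imply that a non-global local minimizer exists.
It would be useful to know how often one exists in the unit-disk case with anchors.
\end{itemize}

\end{document}
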